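# Optimal expected Riesz energy of determinantal processes on high-dimensional flat tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1\le s\le d-1$ we find, up to a factor $O(d)$, the best second order constant in the expected Riesz $s$-energy of determinantal processes with Hermitian projection kernel and constant intensity on a $d$-dimensional flat torus. When $d\to\infty$ and $s/d$ tends to a point of $(0,1)$, it is exponentially larger in modulus than the constant obtained by Marzo and Ortega-Cerdà. The same estimate holds for the best constant in the Lieb–Oxford inequality for exchange energies.

## 1. Introduction

We study how small the expected Riesz energy of a determinantal process with constant intensity on a flat torus can be.

On the sphere, expected energies were computed in [AZ] for the spherical ensemble and in [BMO] for the harmonic ensemble; see also [BGM]. On the torus, Marzo and Ortega-Cerdà [MO] considered kernels whose frequencies fill a dilated domain, and proved that the best domain is a ball. Here we admit all Hermitian projection kernels with constant intensity, with no assumption of invariance or continuity. For $1\le s\le d-1$ we determine the optimal second order constant up to a factor $O(d)$.

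If $s/d$ has a limit in $(0,1)$, the ball misses the optimum by a factor exponential in $d$. The better processes are assembled from spherical harmonics on small balls. The matching lower bound, which is the main part of the work, comes from an entropy inequality for Schatten norms.

### 1.1. Riesz energy

Throughout, $\Lambda\subset\mathbb R^d$ is a lattice of covolume $1$, and we identify its fundamental parallelepiped $\Omega$ with $\mathbb R^d/\Lambda$. For $0<s<d$, let $F_{s,\Lambda}$ be the periodic Riesz potential of [HSSS], given in [MO, (1)]. We only use that

$$F_{s,\Lambda}(x)=\operatorname{dist}(x,\Lambda)^{-s}+O(1),\qquad \int_\Omega F_{s,\Lambda}=W_{s,d}:=\frac{2\pi^{d/2}}{\Gamma(s/2)(d-s)}.$$

The energy of $N$ points is $E_{s,\Lambda}=\sum_{j\ne k}F_{s,\Lambda}(x_j-x_k)$. By [HSSS], its minimum is

$$W_{s,d}N^2+C_{s,d}N^{1+s/d}+o(N^{1+s/d}),$$

where $C_{s,d}$ does not depend on $\Lambda$ and is at most the Epstein zeta value $\zeta_\Lambda(s)$.

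### 1.2. Determinantal processes

Let $\varphi_1,\dots,\varphi_N$ be orthonormal in $L^2(\Omega)$. The projection kernel $K(x,y)=\sum_j\varphi_j(x)\overline{\varphi_j(y)}$ defines a determinantal process with $N$ points and two-point intensity $K(x,x)K(y,y)-|K(x,y)|^2$, see [HKPV, Chapter 4]. We call $K$ *homogeneous* if $K(x,x)=N$ almost everywhere. In that case, since $\iint|K|^2=N$,

$$\mathbb E_K(E_{s,\Lambda})=W_{s,d}N^2-\iint_{\Omega^2}\frac{|K(x,y)|^2}{\operatorname{dist}(x-y,\Lambda)^s}\,dx\,dy+O(N),\tag{1}$$

uniformly in $K$. We want to estimate

$$D_{s,\Lambda}(N)=\inf\left\{\frac{\mathbb E_K(E_{s,\Lambda})-W_{s,d}N^2}{N^{1+s/d}}\ :\ K\text{ homogeneous of rank }N\right\}.$$

There is a companion problem in $\mathbb R^d$. A *density matrix* is a trace class operator on $L^2(\mathbb R^d)$ with $0\le K\le I$. If $K=\sum_j\lambda_j\varphi_j\varphi_j^*$ is its spectral decomposition, its density is $\rho=\sum_j\lambda_j|\varphi_j|^2$. We denote by $L_{s,d}$ the best constant in the exchange Lieb–Oxford inequality

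$$\mathcal X_s(K):=\iint\frac{|K(x,y)|^2}{|x-y|^s}\,dx\,dy\le L_{s,d}\int\rho^{1+s/d}.$$

### 1.3. Some known results about expected and exchange energies

Let $V_d$ be the volume of the unit ball and $\theta=s/d$. The kernels of [MO] are homogeneous. For the ball, their second order constant is

$$A_{s,d}=-\frac{d\,(2\pi)^s\,V_d^{-\theta}\,\Gamma(\frac{d-s}2)\Gamma(\frac{s+1}2)}{2\sqrt\pi\,\Gamma(\frac s2+1)\Gamma(\frac{d+s}2+1)}.$$

By Stirling's formula, for $1\le s\le d-1$,

$$|A_{s,d}|=d^{O(1)}G_0(\theta)^d\Big(\frac{2\pi e}d\Big)^{s/2},\qquad G_0(\theta)^2=\frac{4^\theta(1-\theta)^{1-\theta}}{(1+\theta)^{1+\theta}}.\tag{2}$$

In the opposite direction, the pointwise bound $|K|\le N$ shows that the integral in (1) is at most $\frac d{d-s}V_d^\theta N^{1+\theta}$. For $(s,d)=(1,3)$ this is the bound of Lewin, Lieb and Seiringer [LLS, Corollary 5]. It has the form (2) with $G_0$ replaced by $1$, so an exponential gap remains.

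For $(s,d)=(1,3)$ it was conjectured in [PRSB] that the best exchange constant is the one for kernels of rank one. Li [Li] has recently confirmed this up to an error of $2.3\cdot10^{-5}$. We will see that the analogous statement fails in high dimensions when $s$ is proportional to $d$.

## 2. Optimal expected energies

For $0<\theta<1$ and $u>0$ define

$$G(\theta,u)^2=\frac{\sinh((1-\theta)u)}{\sinh((1+\theta)u)}\left(\frac{2\sinh^2u\,\cosh u}{\cosh u-\cosh\theta u}\right)^{\theta},\qquad G(\theta)=\sup_{u>0}G(\theta,u).$$

Set $G(0)=G(1)=1$ and

$$M_{s,d}=G(s/d)^d\Big(\frac{2\pi e}d\Big)^{s/2}.$$

The letters $C,c$, and the constants implied by $\asymp$, are absolute.

**Theorem 1.** *Let $d\ge2$ and $1\le s\le d-1$. For every lattice $\Lambda$ of covolume $1$,*

$$-C\sqrt s\;M_{s,d}\le\liminf_{N\to\infty}D_{s,\Lambda}(N)\le\limsup_{N\to\infty}D_{s,\Lambda}(N)\le-\frac{M_{s,d}}{C\sqrt{d-s}}.$$

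**Remark 1.** The limit of $G(\theta,u)$ as $u\to0$ is $G_0(\theta)$, and Lemma 1 below gives $G_0(\theta)<G(\theta)<1$. Hence, if $s/d\to\theta\in(0,1)$, the constant of [MO] can be improved by the factor $(G(\theta)/G_0(\theta))^{d+o(d)}$, and by no more. For example, at $\theta=1/2$ the supremum is attained when $\cosh(u/2)=(1+\sqrt{17})/4$, and $G=0.887\ldots$, while $G_0=0.877\ldots$ The theorem does not identify the exact constant in any fixed dimension.

**Theorem 2.** *For $d\ge2$ and $1\le s\le d-1$,*

$$\frac{M_{s,d}}{C\sqrt{d-s}}\le L_{s,d}\le C\sqrt s\;M_{s,d}.$$

Both theorems rest on an inequality for Gaussian potentials, which holds in every dimension.

**Theorem 3.** *Let $K$ be a density matrix on $\mathbb R^d$ with density $\rho$. For $0\le\theta\le1$ and $t>0$,*

$$\iint|K(x,y)|^2e^{-t|x-y|^2}dx\,dy\le G(\theta)^d\Big(\frac{\pi\theta}t\Big)^{\theta d/2}\int\rho^{1+\theta}.$$

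We will pass to an entropy inequality, as is done for Brascamp–Lieb inequalities in [CC], and test its maximizers against tilts by linear functions. These tilts were suggested by Eldan's stochastic localization [El]. Entropy optimizations over Gram matrices also occur in recent bounds for codes; see [ABCR] and the work of Alrabiah and Guruswami described there. No result from these papers is used.

### 2.1. The function $G$

Fix $0<\theta<1$. The function $r(u)=\cosh\theta u/\cosh u$ decreases from $1$ to $0$ on $[0,\infty]$. Define a continuous odd function $f$ on $[-1,1]$ by

$$f(r(u))=\frac{\sinh\theta u}{\sinh u},$$

and put

$$\gamma(t)=\frac\theta2(1+t)-f(t),\qquad w(t)=\frac{1+t}{1+f(t)},\qquad w_r(t)=\frac{1-r}2w(t)+\frac{1+r}2w(-t).$$

Note that $\gamma(t)+\gamma(-t)=\theta$.

**Lemma 1.**

(a) *The function $\gamma$ has a unique zero $r_\theta=r(u_\theta)$ in $(0,1)$. It is positive on $[0,r_\theta)$ and negative on $(r_\theta,1)$. The numbers $u_\theta$ lie in a compact subset of $(0,\infty)$ independent of $\theta$.*

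(b) *Let $0\le r<r_\theta$ and $\Delta(t)=\gamma(r)-\gamma(t)$. For $t\in[-1,1]$ and real $\xi,n$,*

$$w_r(t)\Big(\Delta(t)\xi+\frac\theta2n\Big)^2\le(t-r)\Delta(t)\,\xi^2+\frac\theta2n^2.$$

(c) *We have $G(\theta)=G(\theta,u_\theta)$ and*

$$\log G(\theta)=-\frac\theta2\log(2-2r_\theta)-\int_0^{r_\theta}\frac{f(t)}{1-t^2}\,dt.\tag{3}$$

*Moreover $G_0(\theta)<G(\theta)<1$, and $\log G(\theta)-\frac{1-\theta}2\log(1-\theta)$ is Lipschitz on $[0,1]$.*

*Proof.* (a) Since $f(r(u))/r(u)=\tanh\theta u/\tanh u$ and $\sinh\theta u<\theta\sinh u$, we have $\theta t<f(t)<\min(t,\theta)$ on $(0,1)$. For real $A,B$,

$$\sinh2u\,\big[f(r(u))-A-Br(u)\big]=(1-B)\sinh((1+\theta)u)-(1+B)\sinh((1-\theta)u)-A\sinh2u.$$

The right side is a nonzero combination of at most six real exponentials, so it has at most five real zeros. Being odd, it has at most two positive zeros. Thus no three points of the graph of $f$ over $(0,1)$ are collinear, and $f$ is strictly convex or strictly concave there. It lies above its chord $\theta t$, so it is concave, and $\gamma$ is strictly convex on $[0,1]$.

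The function $\gamma(r(u))$ is real analytic in $(\theta,u)\in\mathbb R^2$, even in $u$, and vanishes at $\theta=0$ and $\theta=1$. Expanding at $u=0$ therefore gives, uniformly in $\theta\in[0,1]$,

$$\gamma(r(u))=\theta(1-\theta)\Big(-\frac{1+\theta}{12}u^2+O(u^4)\Big).$$

Together with $\gamma(0)=\theta/2$ and $\gamma(1)=0$, this proves the claims about signs and shows that $u_\theta\ge c$.

The function $\Phi(v)=\sinh^2v/(v^2\cosh v)$ is continuous and unbounded on $[0,\infty)$. So there is $U>0$ with $\Phi(v)<\Phi(U)$ for all $v<U$. At $t=r(U)$ we get $f(t)^2/(\theta^2t)=\Phi(\theta U)/\Phi(U)<1$. Hence $f(t)<\theta\sqrt t\le\theta(1+t)/2$, which means $u_\theta<U$.

(b) Let $q=(f(t)-f(r))/(t-r)$, with $q=\theta/2$ if $t=r$. Then $\Delta(t)=(q-\frac\theta2)(t-r)$.

We have $q\ge\theta/2$, because $\gamma$ decreases on $[0,r_\theta]$, is nonpositive on $[r_\theta,1]$, and is at least $\theta/2=\gamma(0)$ on $[-1,0]$. Also $q\le1$, because $f$ is odd, and is concave with $f(t)\le t$ on $[0,1]$. By Cauchy–Schwarz,

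$$\Big(\Delta(t)\xi+\frac\theta2n\Big)^2\le q\Big((t-r)\Delta(t)\xi^2+\frac\theta2n^2\Big).$$

So it suffices to show that $q\,w_r(t)\le1$. A direct computation gives

$$w_r(t)=1-\frac{(t-f(t))(r+f(t))}{1-f(t)^2}.$$

This is at most $1$ unless $t=-\tau<0$ and $\phi:=f(\tau)<r$. In that case $(r-\phi)(\phi+f(r))\le r^2-\phi^2\le1-\phi^2$, and so

$$(\tau+r)\,q\,w_r(t)=(\phi+f(r))\Big(1+\frac{(\tau-\phi)(r-\phi)}{1-\phi^2}\Big)\le f(r)+\tau\le r+\tau.$$

(c) Write $\log G(\theta,u)=-\frac\theta2\log(2-2r(u))-J(u)$, where

$$J(u)=\frac12\log\frac{\sinh((1+\theta)u)}{\sinh((1-\theta)u)}-\theta\log(2\sinh u).$$

Let $\Pi=\sinh((1+\theta)u)\sinh((1-\theta)u)=\sinh^2u-\sinh^2\theta u=(1-r(u)^2)\cosh^2u$. Then

$$J'(u)=\frac{\sinh\theta u\,(\theta\sinh\theta u\cosh u-\cosh\theta u\sinh u)}{\Pi\sinh u}=\frac{f(r(u))\,r'(u)}{1-r(u)^2}.$$

Since $J(\infty)=0$, we get $J(u)=\int_0^{r(u)}f(t)(1-t^2)^{-1}dt$. The derivative of $\log G(\theta,u)$ with respect to $r=r(u)$ is therefore $\gamma(r)/(1-r^2)$. By (a), this proves (3) and $G>G_0$. Inserting $f(t)\ge\theta t$ in (3) gives $\log G(\theta)\le\frac\theta2\log\frac{1+r_\theta}2<0$.

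Finally, $G(\theta,u)^2/(1-\theta)^{1-\theta}$ extends to a smooth positive function on $[0,1]\times(0,\infty)$, equal to $1$ at $\theta=0$ and $\theta=1$. Its maximum in $u$ is attained in a fixed compact set, so its logarithm is Lipschitz in $\theta$. ∎

### 2.2. An entropy inequality

Keep $0<\theta<1$ and let $p=2/(1+\theta)\in(1,2)$. We write $\|g\|_p$ for the Schatten norm of a matrix, $H$ for Shannon entropy, and $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$ for random vectors.

Let $h>0$ and let $F\subset h\mathbb Z^d$ be finite. Let $g\neq0$ be a complex matrix indexed by $F\times F$, and let $(X,Y)$ have law $\mu$ on $F\times F$. For $a=(a_+,a_-)\in(0,\infty)^2$ define

$$\begin{aligned}\Psi_a(\mu,g)={}&\mathbb E\log|g(X,Y)|^2+H(X,Y)-\log\|g\|_p^2\\&+\frac\theta2\big(H(X)+H(Y)\big)+\theta d\log h-\sum_\pm a_\pm\operatorname{Var}(X\pm Y).\end{aligned}$$

For fixed $F$ the maximum is attained. Indeed, we may normalize $\|g\|_p=1$, and then $\Psi_a$ is upper semicontinuous on a compact set.

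**Lemma 2.** *Let $(\mu,g)$ maximize $\Psi_a$ for a given $F$, and put $v_\pm=\operatorname{Var}(X\pm Y)/d$. Then, for $0\le r<r_\theta$,*

$$\sum_\pm(1\mp r)\,v_\pm\big(2a_\pm v_\pm-\gamma(\pm r)\big)\le0.\tag{4}$$

*Proof.* **Step 1: the first variation.** Normalize $\|g\|_p=1$. Take a singular value decomposition $g=\sum_i\sigma_ie_i\tilde e_i^{\,*}$, with two complete orthonormal bases, and let $g^\sharp=\sum_i\sigma_i^{p-1}e_i\tilde e_i^{\,*}$. Multiplying one entry of $g$ by $1+\varepsilon$ and differentiating gives

$$\mu(x,y)=\operatorname{Re}\big(g(x,y)\overline{g^\sharp(x,y)}\big).\tag{5}$$

For the pairs $(i,j)$ with $\sigma_i+\sigma_j>0$, put

$$m_{ij}=\frac{\sigma_i^p+\sigma_j^p}2,\qquad r_{ij}=\frac{\sigma_i^{p-1}\sigma_j+\sigma_i\sigma_j^{p-1}}{\sigma_i^p+\sigma_j^p}\in[0,1].$$

Let $\mathcal H$ be the real Hilbert space of pairs $(A,\tilde A)$ of complex arrays indexed by these $(i,j)$, with squared norm $\sum m_{ij}(|A_{ij}|^2+|\tilde A_{ij}|^2)$. The operator

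$$R(A,\tilde A)=(r_{ij}\tilde A_{ij},\,r_{ij}A_{ij})$$

is a self-adjoint contraction on $\mathcal H$.

A pair $\phi=(\phi_1,\phi_2)$ of real functions on $F$ defines an element of $\mathcal H$ by $A_{ij}=\langle e_i,\phi_1e_j\rangle$ and $\tilde A_{ij}=\langle\tilde e_i,\phi_2\tilde e_j\rangle$. By (5),

$$\|\phi\|^2=\mathbb E\phi_1(X)^2+\mathbb E\phi_2(Y)^2,\qquad\langle\phi,R\phi\rangle=2\,\mathbb E\,\phi_1(X)\phi_2(Y).$$

Thus $\mathcal L=L^2(X)\oplus L^2(Y)$ is a subspace of $\mathcal H$, and the compression of $R$ to $\mathcal L$ is

$$T\phi=\big(\mathbb E[\phi_2(Y)\mid X],\ \mathbb E[\phi_1(X)\mid Y]\big).$$

We write $\widehat\phi=\phi_1(X)+\phi_2(Y)$, so that $\mathbb E\,\widehat\psi\,\widehat\phi=\langle\psi,(1+T)\phi\rangle$.

**Step 2: the Schatten norm to second order.** Let $g_\varepsilon(x,y)=e^{\varepsilon(\phi_1(x)+\phi_2(y))/2}g(x,y)$. We claim that

$$\|g_\varepsilon\|_p^p=1+\frac{p\varepsilon}2\mathbb E\widehat\phi+\frac{p\varepsilon^2}4\langle\phi,w(R)\phi\rangle+O(\varepsilon^3).\tag{6}$$

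In the singular bases, $g_\varepsilon=\Sigma+E$, where $\Sigma=\operatorname{diag}(\sigma_i)$ and

$$E=\frac\varepsilon2(A\Sigma+\Sigma\tilde A)+\frac{\varepsilon^2}8(A^2\Sigma+2A\Sigma\tilde A+\Sigma\tilde A^2)+O(\varepsilon^3).$$

For a smooth function $\chi$ and a Hermitian perturbation $Q$ of $\operatorname{diag}(b_i)$, the quadratic term of $\operatorname{tr}\chi(\operatorname{diag}(b_i)+Q)$ is $\frac12\sum_{i,j}\frac{\chi'(b_i)-\chi'(b_j)}{b_i-b_j}|Q_{ij}|^2$, by the Daleckii–Krein formula [Bh, Chapter V]. Apply this to $\begin{pmatrix}0&g_\varepsilon\\g_\varepsilon^*&0\end{pmatrix}$. The rank of $g_\varepsilon$ is constant, so we may take $\chi$ even, equal to $0$ near $0$, and equal to $|t|^p$ near the nonzero eigenvalues. Up to $O(\varepsilon^3)$, we find that $\|g_\varepsilon\|_p^p$ equals

$$1+p\operatorname{Re}\operatorname{tr}(\Sigma^{p-1}E)+\frac p8\sum_{i,j}\left[\frac{\sigma_i^{p-1}-\sigma_j^{p-1}}{\sigma_i-\sigma_j}|E_{ij}+\overline{E_{ji}}|^2+\frac{\sigma_i^{p-1}+\sigma_j^{p-1}}{\sigma_i+\sigma_j}|E_{ij}-\overline{E_{ji}}|^2\right].$$

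Here pairs with $\sigma_i=\sigma_j=0$ are omitted, and quotients with $\sigma_i=\sigma_j>0$ are read as limits. Substituting $E$ gives the linear term in (6), and the coefficient of $\varepsilon^2$ is

$$\frac p{16}\sum_{i,j}(\sigma_i^p-\sigma_j^p)\left[\frac{\sigma_i+\sigma_j}{\sigma_i-\sigma_j}|A_{ij}+\tilde A_{ij}|^2+\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}|A_{ij}-\tilde A_{ij}|^2\right].$$

If $\sigma_i/\sigma_j=e^{(1+\theta)u}$ with $0\le u\le\infty$, then $r_{ij}=r(u)$, and the addition formulas give

$$w(\pm r(u))=\tanh u\,\Big(\coth\frac{(1+\theta)u}2\Big)^{\pm1}=\frac{\sigma_i^p-\sigma_j^p}{\sigma_i^p+\sigma_j^p}\Big(\frac{\sigma_i+\sigma_j}{\sigma_i-\sigma_j}\Big)^{\pm1}.$$

So the coefficient equals $\frac p8\sum_{i,j}\sum_\pm m_{ij}w(\pm r_{ij})|A_{ij}\pm\tilde A_{ij}|^2$, which proves (6).

**Step 3: the second variation.** Let $\psi,\phi\in\mathcal L$ have components of mean zero, and put $\mu_\varepsilon=(1+\varepsilon\widehat\psi)\mu$. The relative changes of the two marginals are the components of $\varepsilon(1+T)\psi$. The coefficient of $\varepsilon^2$ in $\Psi_a(\mu_\varepsilon,g_\varepsilon)$ is nonpositive. Taking the terms of $\Psi_a$ in order and multiplying by $2$, we obtain

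$$\begin{aligned}&2\langle\psi,(1+T)\phi\rangle-\langle\psi,(1+T)\psi\rangle-\langle\phi,w(R)\phi\rangle\\&\qquad-\frac\theta2\|(1+T)\psi\|^2+2\sum_\pm a_\pm\big|\mathbb E[\widehat\psi\,(X\pm Y)]\big|^2\le0.\end{aligned}\tag{7}$$

Fix a coordinate $k$, and set

$$\xi=(x_k-\mathbb EX_k,\ y_k-\mathbb EY_k),\qquad b_\pm=\operatorname{Var}(X_k\pm Y_k)=\langle\xi,(1\pm R)\xi\rangle.$$

With $\Delta$ as in Lemma 1(b), define

$$\zeta=f(r)\xi+\frac\theta2(T-r)\xi\in\mathcal L,\qquad n=(R-T)\xi,\qquad z=f(R)\xi-\zeta=\Delta(R)\xi+\frac\theta2n.$$

The isometry $S(A,\tilde A)=(A,-\tilde A)$ anticommutes with $R$ and $T$. We use (7) with $(\psi,\phi)=(\xi,\xi+\zeta)$ and with $(\psi,\phi)=(S\xi,S(\xi-\zeta))$.

Since $1\pm t=w(\pm t)(1\pm f(t))$, completing the square gives

$$\begin{aligned}&2\langle\xi,(1\pm R)(\xi\pm\zeta)\rangle-\langle\xi\pm\zeta,w(\pm R)(\xi\pm\zeta)\rangle\\&\qquad=\langle\xi,(1\pm R)(1\pm f(R))\xi\rangle-\langle z,w(\pm R)z\rangle.\end{aligned}$$

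Since $n\perp\mathcal L$, we also have $\|(1\pm T)\xi\|^2=\|(1\pm R)\xi\|^2-\|n\|^2$. In the last sum of (7) we keep only coordinate $k$ of the term with the matching sign. This yields

$$2a_\pm b_\pm^2-\langle\xi,(1\pm R)\gamma(\pm R)\xi\rangle-\langle z,w(\pm R)z\rangle+\frac\theta2\|n\|^2\le0.$$

Substitute $\gamma(\pm R)=\gamma(\pm r)\mp\Delta(R)$, multiply by $(1\mp r)/2$, and add the two inequalities:

$$\sum_\pm\frac{1\mp r}2\big(2a_\pm b_\pm^2-\gamma(\pm r)b_\pm\big)\le\langle z,w_r(R)z\rangle-\langle\xi,(R-r)\Delta(R)\xi\rangle-\frac\theta2\|n\|^2.$$

The right side is nonpositive, by Lemma 1(b) applied in an eigenbasis of $R$. Now average over $k$. The mean of $b_\pm$ is $v_\pm$ and the mean of $b_\pm^2$ is at least $v_\pm^2$, so (4) follows. ∎

Let $\mathcal V_h(a)$ be the supremum of $\Psi_a$ over all $F,\mu,g$ with mesh $h$, and let

$$\mathcal V(a)=\limsup_{h\to0}\frac{\mathcal V_h(a)}d.$$

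We will estimate $\mathcal V$ along the curve

$$a_\pm(r)=\frac{\gamma(\pm r)}{4(1\pm r)},\qquad0\le r<r_\theta.$$

By Lemma 1(a), both coordinates are positive. The curve starts on the diagonal, where the estimate is elementary, and approaches the axis $a_+=0$, where we need it.

**Proposition 1.** *For $0\le r<r_\theta$,*

$$\mathcal V(a(r))\le\frac\theta2\log2\pi-\int_0^r\frac{f(t)}{1-t^2}\,dt.$$

*Proof.* By Jensen's inequality, the first three terms of $\Psi_a$ add up to at most $\log\|g\|_2^2-\log\|g\|_p^2\le0$. For $b>0$, Jensen's inequality also gives

$$H(X)+d\log h-b\operatorname{Var}X\le\log\Big(h^d\sum_{x\in h\mathbb Z^d}e^{-b|x-\mathbb EX|^2}\Big)\le d\log\big(h+\sqrt{\pi/b}\big).$$

Thus $\mathcal V(\alpha,\alpha)\le\frac\theta2\log\frac{\pi\theta}{4\alpha}$. As $a(0)=(\theta/8,\theta/8)$, this is the case $r=0$.

It follows by monotonicity that $\mathcal V<\infty$ everywhere. Taking $g\equiv1$ and $\mu$ uniform, with $F=h\mathbb Z^d\cap[0,1)^d$, shows that $\mathcal V>-\infty$. Rescaling the mesh gives

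$$\mathcal V(\lambda a)=\mathcal V(a)-\frac\theta2\log\lambda,\qquad\lambda>0.\tag{8}$$

Fix $r$ and let $a=a(r)$. Choose meshes $h_n\to0$, finite sets $F_n$, and maximizers on $F_n$ for which $\Psi_a/d\to\mathcal V(a)$. Their vectors $(v_+,v_-)$ are bounded, because $\mathcal V(a/2)<\infty$. Let $v$ be a limit point. It satisfies (4). Since $\Psi_a$ is affine in $a$, it also satisfies

$$\mathcal V(a')\ge\mathcal V(a)-v\cdot(a'-a)\qquad\text{for all }a'\in(0,\infty)^2.\tag{9}$$

Taking $a'=\lambda a$ with $\lambda$ on either side of $1$, and using (8), we get $a\cdot v=\theta/2$.

Write $v_\pm=2(1\pm r)y_\pm$. Then $a\cdot v=\theta/2$ and (4) become

$$\sum_\pm\gamma(\pm r)(y_\pm-1)=0,\qquad\sum_\pm\gamma(\pm r)\,y_\pm(y_\pm-1)\le0.$$

Subtracting gives $\sum_\pm\gamma(\pm r)(y_\pm-1)^2\le0$. Hence $v=v(r):=(2+2r,\,2-2r)$.

Applying (9) at two points of the curve, we find

$$-v(r)\cdot\big(a(r')-a(r)\big)\le\mathcal V(a(r'))-\mathcal V(a(r))\le-v(r')\cdot\big(a(r')-a(r)\big).$$

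So $\mathcal V(a(r))$ is continuous on $[0,r_\theta)$ and differentiable on $(0,r_\theta)$. Because $a(r)\cdot v(r)$ is constant, its derivative is

$$-v\cdot\frac{da}{dr}=a\cdot\frac{dv}{dr}=\frac{\gamma(r)}{2(1+r)}-\frac{\gamma(-r)}{2(1-r)}=-\frac{f(r)}{1-r^2}.$$

Integrating from $0$ finishes the proof. ∎

### 2.3. A lower bound for the expected energy

*Proof of Theorem 3.* Call the left side $Z(t)$. The case $\theta=0$ follows from $\operatorname{tr}K^2\le\operatorname{tr}K$. The case $\theta=1$ follows from $|K(x,y)|^2\le\rho(x)\rho(y)$ and Young's inequality.

Let $0<\theta<1$. We may assume that $K\ne0$ and $\int\rho^{1+\theta}<\infty$. By monotone convergence, we may also assume that $K=1_BK1_B$ for a ball $B$. Fix $a=a(r)$.

Let $\chi_x$ be the $L^2$-normalized indicator of the cube $x+[0,h)^d$. Let $F$ be the set of $x\in h\mathbb Z^d$ whose cube meets $B$. The matrix $k_{xy}=\langle\chi_x,K\chi_y\rangle$ satisfies $0\le k\le I$, and $k_{xx}$ is at most the integral of $\rho$ over the cube. By Hölder's inequality,

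$$\sum_xk_{xx}^{1+\theta}\le h^{\theta d}\int\rho^{1+\theta}.$$

The kernels $\sum k_{xy}\chi_x\otimes\chi_y$ converge to $K$ in $L^2$ as $h\to0$. Hence

$$Z_h:=\sum_{x,y}|k_{xy}|^2e^{-a_-|x-y|^2}\longrightarrow Z(a_-).$$

Define $\mu(x,y)=Z_h^{-1}|k_{xy}|^2e^{-a_-|x-y|^2}$. It is symmetric, with both marginals equal to some $\nu$. Put $\omega=\operatorname{diag}(\nu^{\theta/4})$ and $g=\omega k\omega$. The contribution of $\omega$ to $\mathbb E\log|g|^2$ cancels the marginal entropies, and so

$$\Psi_a(\mu,g)=\log Z_h-\log\|g\|_p^2+\theta d\log h-a_+\operatorname{Var}(X+Y).$$

The matrix $g$ has the same eigenvalues as $k^{1/2}\omega^2k^{1/2}$. Apply Jensen's inequality to each eigenvector of the latter, using that $k^{1/2}$ is a contraction, and then apply Hölder's inequality:

$$\|g\|_p^p\le\operatorname{tr}(k^{1/2}\omega^{2p}k^{1/2})=\sum_x\nu(x)^{\theta/(1+\theta)}k_{xx}\le\Big(\sum_xk_{xx}^{1+\theta}\Big)^{1/(1+\theta)}.$$

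Thus $\|g\|_p^2\le h^{\theta d}\int\rho^{1+\theta}$. Letting $h\to0$, we get

$$\log Z(a_-)\le d\,\mathcal V(a)+\log\int\rho^{1+\theta}+C_B\,a_+,$$

where $C_B$ depends only on $B$.

Now let $r\to r_\theta$. Then $a_+\to0$ and $a_-\to t_\theta:=\theta/(4-4r_\theta)$. Proposition 1 and (3) give the theorem for $t=t_\theta$. All other $t$ follow by replacing $K(x,y)$ with $\lambda^dK(\lambda x,\lambda y)$. ∎

*Proof of the upper bound in Theorem 2.* Let $\theta=s/d$ and $\theta_\pm=\theta\pm1/d\in[0,1]$, and put $N_\pm=\big(\theta_\pm^{\theta_\pm/2}G(\theta_\pm)\big)^d$. We start from

$$\mathcal X_s(K)=\frac{2\pi^{s/2}}{\Gamma(s/2)}\int_0^\infty Z(\pi\tau^2)\,\tau^{s-1}d\tau.$$

The kernel $|K(x,y)|^2e^{-t|x-y|^2}$ is positive definite. Hence, for any measurable set $U$, the value of $Z$ for $K$ is at most twice the sum of its values for $1_UK1_U$ and $1_{U^c}K1_{U^c}$. Take $U=\{\lambda\rho^{1/d}\le\tau\}$, with $\lambda>0$, and apply Theorem 3 to the two pieces:

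$$Z(\pi\tau^2)\,\tau^{s-1}\le2N_+\tau^{-2}\int_U\rho^{1+\theta_+}+2N_-\int_{U^c}\rho^{1+\theta_-}.$$

Integrating in $\tau$ gives $2(N_+/\lambda+N_-\lambda)\int\rho^{1+\theta}$. Optimizing $\lambda$, we obtain

$$L_{s,d}\le\frac{8\pi^{s/2}}{\Gamma(s/2)}\sqrt{N_+N_-}.$$

The second differences of $x\log x$ with step $1/d$ are $O(1/d)$, uniformly on $[1/d,\infty)$. So Lemma 1(c) gives $\sqrt{N_+N_-}\le C\theta^{s/2}G(\theta)^d$. Stirling's formula now yields $L_{s,d}\le C\sqrt s\,M_{s,d}$. ∎

*Proof of the lower bound in Theorem 1.* Extend a homogeneous kernel $K$ periodically. Its restriction to $(\Omega+b)^2$ is a density matrix with density $N1_{\Omega+b}$. Apply Theorem 2 to it and average over $b\in\Omega$:

$$\int_{\mathbb R^d}\frac{|\Omega\cap(\Omega-z)|}{|z|^s}\int_\Omega|K(x,x+z)|^2dx\,dz\le L_{s,d}N^{1+s/d}.$$

We have $|\Omega\cap(\Omega-z)|\to1$ as $z\to0$, and pairs at distance greater than $\varepsilon$ contribute at most $N\varepsilon^{-s}$ to the integral in (1). Letting $N\to\infty$ and then $\varepsilon\to0$, we conclude that $\liminf D_{s,\Lambda}(N)\ge-L_{s,d}$. ∎

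### 2.4. An upper bound for the expected energy

Let $Y_1,\dots,Y_{n_k}$ be an orthonormal basis of the spherical harmonics of degree $k$ on $\mathbb S^{d-1}$, for the normalized measure. Their reproducing kernel $\mathcal Z_k$ equals $n_k$ on the diagonal. Let $B$ be the ball of volume $n_k$ centered at the origin, and define

$$K_k(x,y)=\frac1{n_k}\,\mathcal Z_k\Big(\frac x{|x|},\frac y{|y|}\Big)1_B(x)1_B(y),\qquad I_k=\frac{\mathcal X_s(K_k)}{n_k}.$$

Then $K_k$ is a projection of rank $n_k$ with density $1_B$. In particular, $L_{s,d}\ge I_k$. Replacing a ball of frequencies by harmonics on a ball in space parallels the use of spherical codes to bound sphere packings in [KL, CZ].

Balls do not tile the torus, but this costs only a constant factor.

**Proposition 2.** *For every $k\ge0$ and $0<s<d$, we have $\limsup_{N\to\infty}D_{s,\Lambda}(N)\le-\frac25I_k$.*

*Proof.* Write $m=n_k$ and $n=\lfloor N/m\rfloor$, with $N$ large. Place $n$ balls $B_1,\dots,B_n$ of volume $m/N$ independently and uniformly on the torus. Let $P_i$ be the translate of $NK_k(N^{1/d}x,N^{1/d}y)$ to $B_i$. Put

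$$S_i=B_i\setminus\bigcup_{j<i}B_j,\qquad S=\bigcup_iS_i,\qquad K'=\sum_i1_{S_i}P_i1_{S_i}.$$

Then $0\le K'\le I$, the rank of $K'$ is at most $N$, and its density is $N1_S$.

Two given points of $B_i$ both lie in $S_i$ with probability at least $(1-2m/N)^{i-1}$. So for some position of the balls,

$$\iint_{S^2}\frac{|K'(x,y)|^2}{\operatorname{dist}(x-y,\Lambda)^s}\,dx\,dy\ge mN^{s/d}I_k\sum_{i=1}^n\Big(1-\frac{2m}N\Big)^{i-1}=\Big(\frac{1-e^{-2}}2+o(1)\Big)I_kN^{1+s/d}.$$

It remains to complete $K'$ to a homogeneous kernel. Write $K'=\sum_{j=1}^N\lambda_je_je_j^*$, with $e_j$ orthonormal in $L^2(S)$ and $0\le\lambda_j\le1$. Since $\sum_j(1-\lambda_j)=N|\Omega\setminus S|$, we can partition $\Omega\setminus S$ into sets $U_j$ of measure $(1-\lambda_j)/N$. The functions

$$\varphi_j=\sqrt{\lambda_j}\,e_j+\sqrt N\,1_{U_j}$$

are orthonormal, and $\sum_j|\varphi_j|^2=N$ almost everywhere. Their kernel agrees with $K'$ on $S\times S$, so the claim follows from (1). ∎

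The next proposition completes the proofs of Theorems 1 and 2.

**Proposition 3.** *For $d\ge2$ and $1\le s\le d-1$, there is $k$ such that $I_k\ge c\,M_{s,d}/\sqrt{d-s}$.*

*Proof.* For bounded $d$ we can take $k=0$, since $I_0\ge2^{-s}V_d^\theta$. So assume that $d$ is larger than a suitable absolute constant.

Let $x,y$ be independent and uniform in $B$, and let $\delta\in[0,2]$ be the distance between their directions. If $R$ is the radius of $B$, then $|x|=Re^{-E/d}$ and $|y|=Re^{-E'/d}$, where $E,E'$ are standard exponential variables, independent of each other and of the directions.

Given the directions, the event $|E-E'|\le\delta$ has probability $1-e^{-\delta}\ge0.43\,\delta$. On this event, $|x-y|^2\le R^2\delta^2(1+d^{-2})$. Hence

$$I_k=\frac1{n_k}\mathbb E\big[\mathcal Z_k^2\,|x-y|^{-s}\big]\ge\frac{R^{-s}}{4n_k}\mathbb E\big[\mathcal Z_k^2\,\delta^{1-s}\big].$$

For $0<\sigma<d-1$, the eigenvalue of the kernel $\delta^{-\sigma}$ on harmonics of degree $k$ is given by the classical formula (see [Be])

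$$\lambda_k(\sigma)=2^{d-2-\sigma}\,\frac{\Gamma(\frac d2)\,\Gamma(\frac{d-1-\sigma}2)\,\Gamma(k+\frac\sigma2)}{\sqrt\pi\;\Gamma(\frac\sigma2)\,\Gamma(k+d-1-\frac\sigma2)}.$$

Thus $\mathbb E[\mathcal Z_k\delta^{-\sigma}]=n_k\lambda_k(\sigma)$. Using Cauchy–Schwarz and $R^{-s}=(V_d/n_k)^\theta$, we get

$$I_k\ge\frac14V_d^\theta\,n_k^{1-\theta}\,\frac{\lambda_k(\sigma)^2}{\lambda_0(2\sigma+1-s)},\tag{10}$$

provided that $\sigma$ and $2\sigma+1-s$ lie in $(0,d-1)$.

Let $u=u_\theta$ and $r=r_\theta$, and choose

$$\kappa=\frac1{e^{2u}-1},\qquad\beta=\frac{2r}{1+r},\qquad\alpha=\frac{\theta+\beta}2,\qquad k=\lfloor\kappa d\rfloor,\qquad\sigma=\alpha d-1.$$

Then $2\sigma+1-s=\beta d-1$. By Lemma 1(a), we have $\kappa\asymp\alpha\asymp\beta\asymp1$ and $1-\alpha\asymp1-\beta\asymp1-\theta$. In particular (10) applies, and all arguments of $\Gamma$ are bounded below.

With $\ell(x)=x\log x$, put $\mathsf h(\kappa)=\ell(1+\kappa)-\ell(\kappa)$ and

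$$P(\kappa,\alpha)=(1-\alpha)\log2+\ell(\tfrac12)+\ell(\tfrac{1-\alpha}2)+\ell(\kappa+\tfrac\alpha2)-\ell(\tfrac\alpha2)-\ell(\kappa+1-\tfrac\alpha2).$$

Recall that $n_k=(2k+d-2)\frac{(k+d-3)!}{k!\,(d-2)!}$. Stirling's formula gives

$$n_k\asymp\frac{e^{d\mathsf h(\kappa)}}{\sqrt d},\qquad V_d\asymp\frac{(2\pi e/d)^{d/2}}{\sqrt d},\qquad\lambda_k(\sigma)\asymp\frac{e^{dP(\kappa,\alpha)}}{\sqrt{1-\theta}},\qquad\lambda_0(\beta d-1)\asymp\frac{e^{dP(0,\beta)}}{\sqrt{1-\theta}}.$$

Therefore

$$I_k\ge\frac c{\sqrt{d-s}}\Big(\frac{2\pi e}d\Big)^{s/2}e^{d\mathcal E},\qquad\mathcal E=(1-\theta)\mathsf h(\kappa)+2P(\kappa,\alpha)-P(0,\beta).$$

We finish by checking that $\mathcal E=\log G(\theta)$. Write $a=(1+\theta)u/2$, $b=(1-\theta)u/2$ and $\tau=\coth u/(2\cosh b)$. Since $\gamma(r)=0$, we have $\alpha=(r+f(r))/(1+r)$. The addition formulas then give

$$\alpha=\frac{\sinh a}{\sinh u\cosh b},\qquad1-\alpha=2\tau\sinh b,\qquad\kappa+\frac\alpha2=\tau e^{-b},\qquad\kappa+1-\frac\alpha2=\tau e^b.$$

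They also give $\alpha(1-\alpha)/\tau^2=2-2r$ and $1-r^2=\sinh2a\,\sinh2b/\cosh^2u$. Substituting,

$$\begin{aligned}\mathsf h(\kappa)&=u\coth u-\log(2\sinh u),\\2P(\kappa,\alpha)&=\log(2\tanh u\,\sinh2b)-\alpha\log(2-2r)-(1-\theta)u\coth u,\\P(0,\beta)&=\tfrac12\log(1-r^2)-\tfrac\beta2\log(2-2r).\end{aligned}$$

Hence

$$\mathcal E=\theta\log(2\sinh u)+\frac12\log\frac{\sinh2b}{\sinh2a}-\frac\theta2\log(2-2r)=\log G(\theta,u_\theta).\qquad∎$$

### 2.5. Comparison with other constants

**Remark 2 (small $s/d$).** As $\theta\to0$, the function $G(\theta,u)^{-1/\theta}$ converges locally uniformly in $u$, and $u_\theta$ stays in a compact set. It follows that

$$G(\theta)^{-1/\theta}\longrightarrow\lambda_*:=\min_{u>0}\frac{e^{u\coth u}}{\sqrt{2\cosh u\,(1+\cosh u)}}=1.320\ldots$$

Suppose that $s/d\to0$ and $s/\log d\to\infty$. Then both limits in Theorem 1 equal

$$-\Big((\lambda_*+o(1))\sqrt{d/(2\pi e)}\Big)^{-s},$$

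while for $A_{s,d}$ the number $\lambda_*$ is replaced by $e/2=1.359\ldots$ With the angle $\varphi$ defined by $\cos\varphi=1/\cosh u$, the minimization above is the one in the Kabatiansky–Levenshtein bound $(\lambda_*/2+o(1))^d$ for the density of sphere packings [KL, CZ].

**Remark 3 (kernels of rank one).** Let $s/d\to\theta\in(0,1)$. For a density matrix of rank one, $|K(x,y)|^2=\rho(x)\rho(y)$ and $\int\rho\le1$. By Hölder's inequality and the sharp Hardy–Littlewood–Sobolev inequality [Lie], the best exchange constant for such kernels is at most

$$\pi^{s/2}\,\frac{\Gamma(\frac{d-s}2)}{\Gamma(d-\frac s2)}\Big(\frac{\Gamma(d)}{\Gamma(d/2)}\Big)^{1-s/d}=\Big(\frac{2\pi e}d\Big)^{s/2}e^{dP(0,\theta)+o(d)}.$$

On the other hand, take $\sigma=s-1$ and $k=\lfloor\kappa d\rfloor$ in (10), with $\kappa$ small and fixed. This gives a lower bound for $L_{s,d}$ of the same form, with $P(0,\theta)$ replaced by

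$$P(0,\theta)+(1-\theta)\,\kappa\log(1/\kappa)+O_\theta(\kappa).$$

So in this regime $L_{s,d}$ exceeds the rank one constant by a factor exponential in $d$. This does not bear on the conjecture of [PRSB] in dimension three.

**Remark 4 (the minimal energy).** Let $s=\theta d$ with $\theta\in(1/2,1)$ fixed. Södergren [Sö, Corollary 1.2] proved that, for a Haar random lattice, $V_d^{-\theta}\zeta_\Lambda(s)$ converges in law to a stable variable of index $1/\theta$. Such a law has support $\mathbb R$, so $C_{s,d}\le-V_d^\theta$ for large $d$.

The same bound holds for $\theta\in(0,1/2)$. Indeed, the functional equation of $\zeta_\Lambda$ transfers it from $1-\theta$ to $\theta$ with the extra factor $\big((1-\theta)^{1-\theta}/\theta^\theta\big)^{d/2+o(d)}$, which exceeds $1$.

Our processes therefore do not improve the upper bounds for $C_{s,d}$ given by random lattices in this regime. Since $G(\theta)<1$, Theorem 1 shows that this is unavoidable: for fixed $\theta\in(0,1)$ with $\theta\ne1/2$, homogeneous kernels can attain only an exponentially small fraction of $C_{s,d}$.
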